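# Pseudonymous Search Log Sanitization: Tight Utility Bounds for Users Hidden in Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sanitized search log is most useful when it shows which queries came from the same person. Differentially private query counts discard this association, and a differentially private sub-log with real user-IDs is almost empty. A natural compromise is to cut each user's history into at most $s$ genuine fragments and publish each under its own pseudonym. We ask how much can be published in this way.

Suppose that every user holds at most $L$ query-url pairs, and call $k$ or more users a crowd if they share a fixed fraction of $L$ pairs. If every published fragment must occur at least $h$ times, we prove that the optimal worst-case number of retained pairs per member of disjoint crowds is
$$\Theta\Big(\min\Big\{L,\ \epsilon k\sqrt{1+s\ln(k/h)/\ln(1/\delta)}\Big\}\Big).$$
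This holds for $\epsilon\le1$, $\delta\le\min\{(\epsilon/L)^2,1/(2k)\}$, logs of at most $1/\delta$ users, and $\sqrt s\ln(1/\delta)/\epsilon\le h\le k/C$, where $C$ is a constant. The impossibility bound applies to every such mechanism. The matching mechanism takes time exponential in $\min\{L,\epsilon k\}$.

**Index Terms**—Search Log, Differential Privacy, Pseudonyms, Fingerprinting, Collaborative Sanitization

## 1 Introduction

Query recommendation and the study of user behavior rely on knowing that several queries were posed by one person. The first differentially private releases of search logs [2], [3] published counts of queries and clicks, which lose this association. Hong et al. [1] therefore asked for an output with the same schema as the input. They obtained one by sampling user-IDs for every query-url pair, and they showed experimentally that parties gain utility by sanitizing their logs together.

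Real user-IDs are expensive, however. They can be shown for only a $\delta$ fraction of the users (Sec. 2.3). Pseudonyms remove this obstacle and create a new choice, since one user may be given several. With one pseudonym per user, the output has the schema of [1]. With one per query, it is a table of counts. Intermediate choices were proposed as a heuristic by Adar [4]. They also appear in regulation: the measures prescribed for Google Search data by the European Commission in 2026 let an identifier link at most three queries [6].

This raises a question that, to our knowledge, has not been studied. *How much of a genuine search log can be published under differential privacy if each user may be split among at most $s$ pseudonyms?* Users who resemble nobody else must be suppressed, so we measure what can be retained for users who share much of their history with a crowd.

### 1.1 Contributions

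All results assume the parameter range of Sec. 2.3.

- **Optimal Utility.** We prove the formula in the abstract (Theorem 4). With one pseudonym, a crowd of $k$ supports $\Theta(\min\{L,\epsilon k\})$ pairs per member. Suppose further that $1/\delta$ is polynomial in $k$, and that $k$ is polynomially larger than $\sqrt s\ln(1/\delta)/\epsilon$. Then the optimum with no anonymity requirement is $\Theta(\min\{L,\epsilon k\sqrt s\})$ (Corollary 1). Below the cap $L$, four times as many pseudonyms thus carry about twice the volume, in fragments half as long.
- **Sanitization.** Composing $s$ private selections gives the formula without the factor $\ln(k/h)$. To gain this factor, we show that a frequent pattern inside a random part of the universe identifies an approximate crowd. Within such a crowd, separately selected short fragments can be glued into long ones.
- **Impossibility.** We construct a crowd whose members omit pairs rarely and at random. Long genuine fragments must avoid the omitted pairs, and a mechanism that avoids them well can be traced.
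- **Collaboration.** When each party's share lies in the range of Corollary 1, $r$ collaborating parties gain a factor $\Theta(r)$ over local sanitization, until the cap $L$ is reached (Corollary 2).

Sec. 2 defines the problem. Sec. 3 develops the private building blocks, Sec. 4 assembles the mechanism, and Sec. 5 proves both bounds. Sec. 6 treats collaboration, Sec. 7 discusses earlier work, and Sec. 8 concludes.

## 2 Preliminaries

### 2.1 Search Log Data

Let $Q$ be a finite universe of query-url pairs. A search log $D=\{U_1,\dots,U_m\}$ contains a user log $U_j\subseteq Q$ with $|U_j|\le L$ for each user $u_j$. Repeated occurrences of a pair can be numbered and treated as different pairs.

**Definition 1 (Split Log).** An output $O$ is a multiset of nonempty subsets of $Q$, called *fragments*, each published under a fresh pseudonym. It is an *$s$-split* of $D$ if its fragments can be attributed to users so that every $u_j$ receives at most $s$ of them, and these are pairwise disjoint subsets of $U_j$. It is *$h$-anonymous* if every fragment in it occurs at least $h$ times.

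Thus every published association is true, and no occurrence of a pair is used twice. Taking $h=1$ imposes no anonymity requirement.

### 2.2 Utility Measure

Following [1], $|O|$ denotes the total count of pairs in the output. Fix $\beta\in(0,1/4]$. All unspecified constants may depend on $\beta$.

**Definition 2 (Crowd and Yield).** A *crowd* is a set of at least $k$ users who have at least $\beta L$ pairs in common. Let $N_k(D)$ be the largest number of users covered by pairwise disjoint crowds. A mechanism $\mathcal A$ has *yield* $V$ if
$$E|\mathcal A(D)|\ge V\cdot N_k(D)$$
for every log $D$ with at most $1/\delta$ users.

The mechanism is not told the crowds or their common pairs, and the rest of the log is arbitrary.

### 2.3 Privacy Notion

Two logs are neighbors if one is obtained from the other by adding a user.

**Definition 3.** A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and all output sets $S$. It is *$(s,h)$-admissible* if, in addition, it always outputs an $h$-anonymous $s$-split of its input. We write $V^*(k,s,h)$ for the supremum of the yields of such mechanisms.

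Throughout, we assume
$$0<\epsilon\le1,\qquad 4\le L\le|Q|,\qquad 0<\delta\le(\epsilon/L)^2,\qquad k\le1/(2\delta),\tag{1}$$
and we write
$$\Lambda=\ln(1/\delta),\qquad h_0=\Lambda\sqrt s/\epsilon .$$
Note that $\Lambda\ge2\ln(L/\epsilon)>2.7$.

Pseudonyms are necessary. A sub-log cannot contain the real ID of an absent user, so it contains the ID of a present user with probability at most $\delta$. This limit is visible in the sampler of [1]. There $u_j$ holds $c_{ij}$ of the $c_i$ occurrences of the $i$th pair, and the output counts $x_i$ must satisfy
$$\sum_i x_i\ln\frac{c_i}{c_i-c_{ij}}\le\ln\frac1{1-\delta}\quad\text{for all }j.$$
The logarithm on the left is at least $c_{ij}/c_i$. Summing over $j$ gives $\sum_ix_i\le2\delta m$, which is at most two pairs when $m\le1/\delta$.

## 3 Differential Privacy Guarantee

### 3.1 Counting without Overcounting

Suppose that each user contributes at most $\min\{b,L\}$ distinct sets, determined by that user's log and by public data. Let $n_T$ be the number of users who contribute $T$. Put $R_b=30\Lambda\sqrt b/\epsilon$. For every $T$, the procedure $\mathrm{Count}(b)$ returns
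$$x_T=\lfloor n_T+\zeta_T-R_b\rfloor .$$
The $\zeta_T$ are independent centered Gaussians of standard deviation $10\sqrt{b\Lambda}/\epsilon$, clipped to $[-R_b,R_b]$.

**Lemma 1.** $\mathrm{Count}(b)$ is $(\epsilon/5,\delta/5)$-differentially private, and $n_T-3R_b\le x_T\le n_T$ always holds.

*Proof.* The inequalities are immediate. For $\epsilon'<1$, Gaussian noise of standard deviation $c\Delta/\epsilon'$ with $c^2>2\ln(1.25/\delta')$ makes a vector of $\ell_2$-sensitivity $\Delta$ $(\epsilon',\delta')$-private [20, Theorem A.1]. Without clipping, we therefore have $(\epsilon/5,\delta/10)$-privacy.

Neighbors differ in at most $L$ counts, and the other coordinates are independent and have the same law on both inputs. Clipping affects a differing coordinate with probability at most $2Le^{-4.5\Lambda}\le2\delta^4$. This adds at most $(1+e^{1/5})2\delta^4\le\delta/10$ to the additive term. □

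### 3.2 Selecting Words

Algo. 1 works inside a subset of $Q$, called a *bucket*. It tries to give each user a *word*, which is a set of $t$ pairs that many users hold. Its privacy rests on the subsampling argument of Ghazi et al. [14].

**Algorithm 1: Pick**

*Input:* a subset $W_j$ of the bucket for each user; positive integers $t,\lambda$; reals $q\in(0,1/2]$ and $M>0$.
*Output:* the list of opened sets.

1. Users with $|W_j|>\lambda$ abstain. Each other user secretly becomes a *voter*, independently with probability $q$.
2. Set $w=2^{-\lambda-2}e^{-qM}$.
3. For each $t$-subset $T$ of the bucket, in a fixed order:
   - Let $S_T$ be the set of non-abstaining users who hold $T$ and have no word yet. Let $a_T$ be the number of voters in $S_T$.
   - With probability $1-\exp(-w2^{a_T})$, *open* $T$ and make it the word of every user in $S_T$.

A user's word is determined by the list and by that user's own set.

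**Lemma 2.** (a) Pick is $(2q,0)$-differentially private.

(b) Suppose $\lambda+3\le2qM$. Let $G$ be any subset of the non-abstaining users who all hold a common $t$-set. In expectation, at least $|G|/2-4M$ members of $G$ receive a word that is given to more than $M$ users.

*Proof.* (a) Fix the list and the voter status of the other users, and add one user. A non-voter changes no probability. A voter cannot make a decision not to open more likely. A voter also affects at most one opening, whose probability is multiplied by $(1-e^{-2x})/(1-e^{-x})\le2$ for some $x>0$. Averaging over the new user's status puts the likelihood ratio in $[1-q,1+q]\subseteq[e^{-2q},e^{2q}]$.

(b) We bound two ways of failing.

*Receiving a rare word.* Condition on the decisions made before $T$, which determine $S_T$, and on the status of all users outside $S_T$. The users in $S_T$ have taken part only in decisions not to open. Hence the likelihood of the past decisions is nonincreasing in their voter indicators.

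By Harris's inequality [21], a nondecreasing and a nonincreasing function of independent bits have nonpositive covariance. The conditional mean of $2^{a_T}$ is thus at most $(1+q)^{|S_T|}$. So $T$ is opened with $|S_T|\le M$ with probability at most $we^{qM}$. A member of $G$ holds at most $2^\lambda$ candidates, and therefore receives such a word with probability at most $1/4$.

*Receiving no word.* Let $T^*$ be the common $t$-set. For $u_j\in G$, let $E_j$ be the event that $u_j$ has no word just after $T^*$ is processed. Let $P_1$ and $P_0$ denote probability given that $u_j$ is, or is not, a voter. An outcome $\omega$ records the other users' statuses and the decisions up to and including $T^*$.

For $\omega\in E_j$, let $H(\omega)$ be the sum of $w2^{a_T}$ over the processed sets $T\subseteq W_j$, counting only voters other than $u_j$. Then $P_1(\omega)=e^{-H(\omega)}P_0(\omega)$. Moreover, $e^{H(\omega)}P_0(\omega)$ is the probability of $\omega$ in the process where subsets of $W_j$ are never opened, so these numbers sum to one over $E_j$. Using $P_1(E_j)\le P_0(E_j)$ and then Cauchy–Schwarz,
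$$\Pr[E_j]\le P_0(E_j)\le\sqrt{P_1(E_j)}.$$
Every voter in $G$ for whom $E_j$ occurs is counted in $a_{T^*}$, and $T^*$ is then not opened. Hence
$$q\sum_{u_j\in G}P_1(E_j)\le\max_{a\ge0}a\exp(-w2^a)\le\log_2(1/w)+1\le4qM .$$
Applying Cauchy–Schwarz again gives $\sum_{u_j\in G}\Pr[E_j]\le2\sqrt{|G|M}\le|G|/4+4M$. Subtracting both kinds of failure proves (b). □

### 3.3 Words in Random Buckets

The procedure $\mathrm{Words}(b,B,\gamma,q,M)$ assigns the pairs of $Q$ independently and uniformly to $B\ge b$ buckets. It sets
$$\nu=L/B,\qquad t=\lceil\gamma\nu/2\rceil,\qquad\lambda=\lfloor8\nu\rfloor .$$
It runs Pick in each of the first $b$ buckets, with $W_j$ the part of $U_j$ in that bucket. It then applies $\mathrm{Count}(b)$ to the users' words and *accepts* those with $x_T\ge M/2$.

**Lemma 3.** Suppose that $8\nu+3\le2qM$, that $M\ge6R_b$, and that $B=1$ or $\nu\ge32/\gamma$.

(a) Every accepted word satisfies $M/2\le x_T\le n_T\le2x_T$.

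(b) Let $G$ be any set of at least $32M$ input users. Suppose some set $I$ of at least $\gamma L$ pairs has $|I\setminus U_j|\le B/8$ on average over $G$. Then in each of the $b$ buckets, at least $|G|/8$ members of $G$ have an accepted word, in expectation.

*Proof.* Lemma 1 gives $n_T-M/2\le x_T\le n_T$. This proves (a), and it shows that every word given to more than $M$ users is accepted.

For (b), fix a bucket and choose a random member of $G$. Each of the following events has probability at most $1/8$.

- The bucket contains fewer than $t$ pairs of $I$. This is impossible for $B=1$, and Chebyshev's inequality applies otherwise.
- The member abstains, by Markov's inequality.
- The member lacks a pair of $I$ that lies in the bucket, by a union bound.

The members who avoid all three events hold a common $t$-set, and their expected number is at least $5|G|/8$. Lemma 2(b) then gives at least $5|G|/16-4M\ge|G|/8$. □

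## 4 Sanitization Model

Algo. 2 first groups the users by one long word, called a *tag*. Inside each group, it selects up to $s\mu$ short words per user and glues them together, $\mu$ at a time. Selecting $\mu$ times as many words shortens each by only a factor $\sqrt\mu$, so the volume grows by $\sqrt\mu$. In exchange, gluing can create $e^{O(\mu)}$ different fragments. Each must be repeated $h$ times, so we take $\mu$ proportional to $\ln(k/h)$.

Assume $h_0\le h\le k/C$, where $C=C(\beta)$ is sufficiently large, and define
$$\ell=\ln(k/h),\qquad\mu=\lfloor\ell/10\rfloor,\qquad\bar\nu_1=2^{-11}\epsilon k,\qquad\bar\nu_2=\frac{2^{-18}\beta\epsilon k}{\sqrt{s\mu\Lambda}},$$
$$B_1=\lceil L/\bar\nu_1\rceil,\qquad B_2=\lceil L/\bar\nu_2\rceil,\qquad b=\min\{s\mu,B_2\}.$$

**Algorithm 2: Tag and Glue**

*Input:* a search log $D$.
*Output:* an $h$-anonymous $s$-split of $D$.

1. Run $\mathrm{Words}(1,B_1,\beta,\epsilon/10,k/32)$ on $D$. The accepted words are the *tags*. The users whose word is a given tag form its *class*.
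2. If $s\mu\le\Lambda$ or $B_1=1$, output $x_T$ copies of each tag $T$ and stop.
3. On each class separately, with fresh randomness, run
$$\mathrm{Words}\Big(b,\ B_2,\ \frac\beta{16},\ \frac{\epsilon}{30\sqrt{s\mu\Lambda}},\ \frac x{32}\Big),$$
where $x$ is the noisy count of the class's tag.
4. In each class, divide the $b$ buckets into at most $s$ blocks of at most $\mu$ buckets. A user's fragment in a block is the union of that user's accepted words there, if it is nonempty. Apply $\mathrm{Count}(s)$ to the fragments, and output $x_T$ copies of each fragment with $x_T\ge h$.

We write $t_1$ and $t_2$ for the word lengths in Steps 1 and 3.

## 5 Analysis

### 5.1 Differential Privacy

**Theorem 1.** Under (1) and $h_0\le h\le k/C$, Algo. 2 is $(s,h)$-admissible.

*Proof.* Count never overcounts, and the fragments of one user lie in disjoint blocks. So the output is an $s$-split. It is $h$-anonymous by the threshold in Step 4, or in Step 2 because every tag has $x_T\ge k/64\ge h$.

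For privacy, regard all bucket assignments, opened lists and noisy counts as public. After Step 1, a user belongs to at most one class and affects no other. A user therefore takes part in at most five computations: the first Pick, the Picks of Step 3 taken together, and three Counts.

The first Pick and the Counts are each $(\epsilon/5,\delta/5)$-private by Lemmas 1 and 2. Step 3 has $b\le s\mu$ Picks, each $(\eta,0)$-private with $\eta=\epsilon/(15\sqrt{s\mu\Lambda})$. By advanced composition [20, Theorem 3.20], together they are $(\epsilon',\delta/5)$-private with
$$\epsilon'=\eta\sqrt{2b\ln(5/\delta)}+b\eta(e^\eta-1)\le\epsilon/5 .$$
Adaptive composition of the five computations completes the proof. □

### 5.2 Utility

A class need not be a crowd, since anyone who holds the tag can enter it. The next lemma shows that every class is nevertheless close to one. The reason is that tags lie in a random part of the universe.

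**Lemma 4.** Suppose that $m\le1/\delta$ and that Algo. 2 does not stop at Step 2. With probability at least $15/16$, every class $G$ has a set $I$ of at least $\beta L/16$ pairs with $|I\setminus U_j|\le B_2/8$ on average over $G$.

*Proof.* Since $B_1\ge2$, we have $B_1\le2L/\bar\nu_1$ and
$$t_1\ge\beta L/(2B_1)\ge2^{-13}\beta\epsilon k\ge2^{-13}\beta C\Lambda .$$
Let $J=\lfloor t_1/(2\Lambda)\rfloor$. For large $C$, we have $J\ge t_1/(4\Lambda)$.

Consider an intersection of $J$ user logs, with repetitions allowed, that has fewer than $\beta L/16$ pairs. The number of its pairs in the bucket of Step 1 is binomial with mean at most $t_1/8$. This number reaches $t_1$ with probability at most $(e/8)^{t_1}\le e^{-t_1}$. There are at most $m^J\le e^{t_1/2}$ such intersections. So, except with probability $e^{-t_1/2}\le1/16$, every intersection of at most $J$ user logs that contains a tag has at least $\beta L/16$ pairs.

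Assume this event and fix a class $G$. Draw $j_1,\dots,j_{J+1}$ independently and uniformly from $G$, and put $I_a=U_{j_1}\cap\dots\cap U_{j_a}$. Every $I_a$ contains the tag, so $|I_a|\ge\beta L/16$ for $a\le J$. Also
$$\sum_{a=1}^JE|I_a\setminus U_{j_{a+1}}|=E|I_1|-E|I_{J+1}|\le L .$$
Hence, for some $a\le J$ and some value $I$ of $I_a$, the average of $|I\setminus U_j|$ over $G$ is at most $L/J\le8\Lambda B_1/\beta$. This is at most $B_2/8$, because $s\mu>\Lambda$ gives
$$\frac{B_2}{B_1}\ge\frac{\bar\nu_1}{2\bar\nu_2}=\frac{64\sqrt{s\mu\Lambda}}\beta\ge\frac{64\Lambda}\beta .\qquad\square$$

**Theorem 2.** Under (1) and $h_0\le h\le k/C$, Algo. 2 has yield
$$\Omega\Big(\min\Big\{L,\ \epsilon k\sqrt{1+s\ell/\Lambda}\Big\}\Big).$$

*Proof.* Put $\kappa=k/(h_0\sqrt\mu)\ge e^\ell/\sqrt\ell$. By choosing $C$ large, we can make $\ell$, $\kappa$ and $\epsilon k/\Lambda$ as large as needed. In particular, $\ell\le20\mu$.

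*Step 1.* Here $8\nu\le\epsilon k/256$, $2qM=\epsilon k/160$ and $M=k/32\ge6R_1$. Either $B_1=1$ or $\nu\ge\bar\nu_1/2\ge32/\beta$. So Lemma 3 applies to every crowd. Fix disjoint crowds covering $N=N_k(D)$ users. In expectation, at least $N/8$ of these users receive a tag.

*Step 2.* If the mechanism stops here, Lemma 3(a) gives $E|O|\ge t_1N/16$. When $B_1=1$, we have $t_1\ge\beta L/2$. Otherwise $t_1=\Omega(\epsilon k)$ and $s\ell/\Lambda\le20$. The claimed yield follows in both cases.

*Step 3.* Suppose the mechanism continues. Then $L>\bar\nu_1>\bar\nu_2$, so $\nu=L/B_2$ lies in $[\bar\nu_2/2,\bar\nu_2]$, where $\bar\nu_2=2^{-18}\beta\kappa\sqrt\Lambda$. Every tag has $x\ge k/64$, so $M\ge k/2048$. Consequently,
$$2qM\ge2^{-15}\kappa\sqrt\Lambda,\qquad8\nu\le2^{-17}\kappa\sqrt\Lambda,\qquad6R_b\le180k/\kappa .$$
The numerical hypotheses of Lemma 3 thus hold for large $\kappa$.

Condition on an outcome of Step 1 in which the event of Lemma 4 occurs. Lemma 3(b) applies to each whole class $G$, since $|G|\ge x=32M$. The accepted words of its members therefore contain at least $bt_2|G|/8$ pairs in expectation.

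*Step 4.* Each accepted word is given to at least $x/64\ge|G|/128$ members. A bucket thus has at most 128 accepted words, and a block has at most $129^\mu\le e^{\ell/2}$ different fragments. Counting and thresholding remove at most $h+3R_s\le91h$ copies of each.

A fragment in a block of $b'$ buckets has at most $b't_2$ pairs. Summing over the blocks, and using $|G|\ge k/64$, the class loses at most
$$91h\,e^{\ell/2}\,bt_2=91k\,e^{-\ell/2}\,bt_2\le bt_2|G|/16$$
pairs. Its expected output is therefore at least $bt_2|G|/16$.

The expected number of tagged crowd members, counted only on the event of Lemma 4, is at least $N/8-N/16$. Hence $E|O|\ge bt_2N/256$, where
$$bt_2\ge\frac\beta{32}\min\Big\{L,\frac{s\mu\bar\nu_2}2\Big\}=\Omega\Big(\min\Big\{L,\ \epsilon k\sqrt{s\mu/\Lambda}\Big\}\Big).$$
Since $s\mu>\Lambda$, we have $1+s\ell/\Lambda\le21s\mu/\Lambda$, and the theorem follows. □

### 5.3 Impossibility

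We now show that no admissible mechanism does better, even on a log with a single crowd. Assume $h_0\le k\le L/\epsilon$ and $1\le h\le k$, and set
$$g=\Big\lfloor\frac\Lambda{2\epsilon}\Big\rfloor,\qquad d=\Big\lceil\frac kg\Big\rceil,\qquad m=dg,\qquad\Gamma=\Lambda+s\ln\frac{2ek}h,\qquad\theta=\frac1{4d}\sqrt{\frac\Gamma\Lambda}.$$
Then $k\le m\le2k$ and $2\sqrt s\le d\le8\epsilon k/\Lambda$. By (1), $\Gamma\le3s\Lambda$, so $\theta<1/2$.

**The random log.** We use $L$ pairs $\phi_1,\dots,\phi_L$. For each $i$, draw $z_i$ independently and uniformly from $[-1,2]$, and define the omission probability
$$p_i=\begin{cases}0,&z_i\le0,\\ \theta z_i^2,&0<z_i<1,\\ \theta,&z_i\ge1.\end{cases}$$
Call $\phi_i$ *risky* if $z_i\ge1$. The log has $d$ groups of $g$ identical users. Given $z$, draw independent bits $X_{ai}$ of mean $p_i$. The users in group $a$ hold exactly the pairs $\phi_i$ with $X_{ai}=0$.

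**Theorem 3.** Assume (1), $h_0\le k\le L/\epsilon$ and $1\le h\le k$. The $m$ users of this log form a crowd with probability at least $1/9$. Every $(s,h)$-admissible mechanism satisfies
$$E|\mathcal A(D)|\le736\,m\,\epsilon k\sqrt{1+s\ln(2ek/h)/\Lambda},$$
where the expectation is over the log and the mechanism.

*Proof.* Everyone holds the pairs with $z_i\le0$. Their number has mean $L/3$ and is at most $L$, so it is at least $L/4$ with probability at least $1/9$.

For an output $O$, let $y_i\in[0,1]$ be the number of fragments containing $\phi_i$, divided by $m$. Put $Y=\sum_iy_i=|O|/m$ and $v=EY$.

*(1) Removing a group.* Fix a group $a$. In the *null experiment*, $\mathcal A$ runs on the log without this group. Given $z$, its output is then independent of $(X_{ai})_i$.

Applying Definition 3 $g$ times shows that an event of null probability $P$ has true probability at most $e^{g\epsilon}(P+g\delta)$. The event may depend on $z$ and $D$ as well as on $O$, since we can fix $z,D$ and then average. Because $e^{g\epsilon}\le\delta^{-1/2}$,
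$$\text{null probability}\le\delta\quad\Longrightarrow\quad\text{true probability}\le2g\sqrt\delta\le\Lambda/L.\tag{2}$$

*(2) Few risky pairs are published.* Consider families of at most $s$ fragments of $O$ that are all held by group $a$. Let $K_a$ be the largest number of risky pairs in the union of such a family.

In the null experiment, $O$ has at most $ms/h$ different fragments. The number of families of at most $s$ of them is at most
$$\sum_{i\le s}\frac{(ms/h)^i}{i!}\le(em/h)^s\le(2ek/h)^s .$$
Given $z$ and $O$, group $a$ holds a fixed family covering at least $\Gamma/\theta$ risky pairs with probability at most $e^{-\Gamma}$. So the event $K_a\ge\Gamma/\theta$ has null probability at most $\delta$. By (2) and $K_a\le L$, its true expectation satisfies $EK_a\le\Gamma/\theta+\Lambda\le2\Gamma/\theta$.

The true output is an $s$-split, so each user in group $a$ accounts for at most $K_a$ occurrences of risky pairs. Therefore
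$$E\sum_{i\text{ risky}}y_i\le2\Gamma/\theta.\tag{3}$$

*(3) Avoiding risky pairs correlates the output with the data.* Let $w_i=\frac{2(1+z_i)}{z_i(1-p_i)}$ if $0<z_i<1$, and $w_i=0$ otherwise. Define the score
$$Z_a=\sum_iy_iw_i(p_i-X_{ai}).$$
For $u\in[0,1]$, the function $F(u)=E[y_i\mid z_i=u]$ is a polynomial in $p=\theta u^2$. Differentiating the Bernoulli probabilities gives, for $0<u<1$,
$$F'(u)=\frac2{u(1-p)}\,E\Big[y_i\sum_a(X_{ai}-p)\ \Big|\ z_i=u\Big].$$
Integrating by parts, we get
$$\begin{aligned}E\big[y_i(1-3\cdot\mathbf 1_{z_i\ge1})\big]&=\tfrac13\Big(F(0)+\int_0^1F(u)\,du-2F(1)\Big)\\&=-\tfrac13\int_0^1(1+u)F'(u)\,du=E\Big[y_iw_i\sum_a(p_i-X_{ai})\Big].\end{aligned}$$
Summing over $i$ and using (3),
$$v\le6\Gamma/\theta+\sum_aEZ_a.\tag{4}$$

*(4) Privacy limits the correlation.* Since $\theta<1/2$, we have $w_i^2p_i\le64\theta$ and $w_ip_i\le4$. In particular, $Z_a\le4L$.

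We use Maurer's inequality [22]. If $\xi_i\ge0$ are independent and $\sum_iE\xi_i^2\le\sigma^2$, then
$$\Pr\Big[\sum_i(E\xi_i-\xi_i)>\sigma\sqrt{2\Lambda}\Big]\le e^{-\Lambda}.$$
In the null experiment, condition on $z$ and $O$, and take $\xi_i=y_iw_iX_{ai}$ and $\sigma^2=64\theta Y$. The event $Z_a>12\sqrt{\theta\Lambda Y}$ then has null probability at most $\delta$. By (2) and Jensen's inequality,
$$EZ_a\le12\sqrt{\theta\Lambda v}+4\Lambda .$$

Substitute this into (4) and use $12d\sqrt{\theta\Lambda v}\le v/2+72d^2\theta\Lambda$. The choice of $\theta$ gives
$$v\le\frac{12\Gamma}\theta+144d^2\theta\Lambda+8d\Lambda\le92d\sqrt{\Gamma\Lambda}\le736\,\epsilon k\sqrt{\Gamma/\Lambda}.\qquad\square$$

### 5.4 Overall Result

**Theorem 4.** Under (1) and $h_0\le h\le k/C$,
$$V^*(k,s,h)=\Theta\Bigg(\min\Bigg\{L,\ \epsilon k\sqrt{1+\frac{s\ln(k/h)}{\ln(1/\delta)}}\Bigg\}\Bigg).$$

*Proof.* Theorems 1 and 2 attain this yield. A log of $k$ identical users with $L$ pairs shows that $V^*\le L$, which settles the case $k>L/\epsilon$. Otherwise, the log of Theorem 3 has at most $2k\le1/\delta$ users and $EN_k(D)\ge m/9$. Every yield is thus at most $9E|\mathcal A(D)|/m$. □

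For fixed $k/h$, the first $\ln(1/\delta)$ pseudonyms therefore gain only a constant factor. Without the anonymity requirement, the two logarithms can cancel.

**Corollary 1.** Fix $\tau\in(0,1)$. Assume (1), $\delta\ge k^{-1/\tau}$ and $Ch_0\le k^{1-\tau}$. Then, with constants depending on $\beta$ and $\tau$,
$$V^*(k,s,1)=\Theta\big(\min\{L,\ \epsilon k\sqrt s\}\big).$$

*Proof.* Apply Theorems 1 and 2 with $h=h_0$, for which $\ell\ge\tau\ln k\ge\tau^2\Lambda$. For the converse, argue as in Theorem 4, using Theorem 3 with $h=1$ and $\ln(2ek)\le2\Lambda$. □

### 5.5 Cost Analysis

Candidates that no participating user holds can be skipped without changing the final output. Algo. 2 therefore runs in time polynomial in $m$, $L$ and $2^{\min\{L,\epsilon k\}}$. Its constants are very large. It determines the optimal yield, and we do not propose it for deployment.

## 6 Collaborative vs. Local Sanitization

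Suppose the users are divided among $r$ parties. In *local sanitization* [1], each party runs its own $(s,1)$-admissible mechanism on its share, and the outputs are united. We define its yield as in Definition 2, taking the worst case over divisions of the users as well. Collaborating parties run one mechanism on the pooled log, through a trusted curator or generic secure computation.

**Corollary 2.** Assume (1), let $2r$ divide $k$, and suppose the hypotheses of Corollary 1 hold with $k/(2r)$ in place of $k$. The optimal yields of collaborative and local sanitization are, respectively,
$$\Theta\big(\min\{L,\ \epsilon k\sqrt s\}\big)\qquad\text{and}\qquad\Theta\big(\min\{L,\ \epsilon k\sqrt s/r\}\big).$$

*Proof.* The hypotheses of Corollary 1 also hold for $k/r$ and for $k$. This gives the first formula.

In any crowd, the parties holding fewer than $k/(2r)$ members account for at most half of the members. Each party can therefore use Corollary 1 with crowd size $k/(2r)$, which attains the second formula.

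Conversely, the yield is at most $L$, as before. If $k/r\le L/\epsilon$, draw the log of Theorem 3 for crowd size $k/r$ and $h=1$, and give each party a copy with distinct users. The pooled log has between $k$ and $2k$ users and is a crowd with probability at least $1/9$. Theorem 3 bounds every party's expected output by $O(\epsilon k\sqrt s/r)$ per user. □

## 7 Related Work

**Search Log Sanitization.** The goal of preserving the input schema, and the comparison with local sanitization, come from Hong et al. [1]. Adar [4] proposed splitting users, and Terrovitis et al. [5] disassociate records under a syntactic privacy notion. Neither gives differential privacy. Amin et al. [6] attack a release that limits linkage heuristically. Li et al. [11] obtain differentially private $k$-anonymization from sampling and a recoding fixed in advance. Chen et al. [23] publish synthetic set-valued records, which need not be genuine.

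**Private Set Union and Selection.** Set union releases genuine items without linking them [2], [7]. Recent work gives missing-mass guarantees [8] and optimal rules under Rényi privacy [9], and $n$-gram extraction [10] releases contiguous patterns. These works do not give the trade-off between retained volume and pseudonyms per user.

Charging a user mainly for the selection that serves that user is due to Gupta et al. [12], and was developed by Kaplan et al. [13]. Algo. 1 adapts the pure-privacy version of Ghazi et al. [14]. Composing such selections over $s$ buckets, as in Lemma 3, retains about $\epsilon k\sqrt{s/\Lambda}$ pairs per member. Tagging and gluing supply the further factor $\sqrt{\ln(k/h)}$. The telescoping step of Lemma 4 is a leave-one-out argument familiar from learning theory [24].

**Lower Bounds.** Theorem 3 follows the fingerprinting method [15], [16]. The derivative identity is in the style of Dwork et al. [18]. Replicating users to obtain the dependence on $\delta$ is due to Steinke and Ullman [17], and Peter et al. [19] treat tightly clustered inputs. Step (2) of the proof uses the principle that privacy implies generalization [25]. The new point is that genuineness alone, with no accuracy requirement on any count, forces a traceable correlation at a scale set by the number of pseudonyms.

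## 8 Conclusion

Within the range of Theorem 4, we have determined up to constants how many genuine query-url pairs a crowd member can keep under differential privacy with $s$ pseudonyms. In the range of Corollary 1, the answer is $\min\{L,\epsilon k\sqrt s\}$.

Three questions remain open. The first is whether an efficient mechanism can attain this yield. The second is the optimal dependence on $\beta$ when crowds share only a vanishing fraction of $L$ pairs. The third is whether the same yield is possible when each fragment of a user's history is shared with a different crowd.
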